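\documentclass[12pt]{article}

\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbf{E}}
\newcommand{\prob}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dN}{\mathbb{N}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\ep}{\varepsilon}

\title{Approximate Equilibria in Stopping Games with a Conditionally
Atomless Filtration: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In a stopping game, finitely many players watch the same flow of
information, and the first decision to stop fixes everybody's payoff.
Simon, Solan, and Tomkowicz recently showed that such a game has an
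$\ep$-equilibrium for each $\ep>0$ if time is discrete, the payoffs are
dominated by an integrable random variable, and the filtration is
conditionally atomless.

We give a short, self-contained proof of their theorem. It rests on
backward induction, martingale convergence, and the intermediate value
theorem on a segment. Linear complementarity problems, sunspot equilibria
of quitting games, games on finite trees, and Ramsey's theorem are not
needed.
\end{abstract}

\noindent\textbf{Keywords:} Stopping games, approximate equilibrium,
backward induction.

\medskip
\noindent\textbf{MSC2020 Classification:} Primary: 91A55. Secondary: 60G40,
91A06.

\section{Introduction}

A stopping game is an optimal stopping problem with several decision makers.
Any of them may end the process, and what each receives is determined by the
time at which it ends and by the players who end it. We consider such games
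in discrete time, with an infinite horizon and no discounting.

The subject goes back to Dynkin \cite{Dynkin69}. For two players and
integrable payoffs, Rosenberg, Solan, and Vieille \cite{RSV01} obtained the
value of the zero-sum game in randomized strategies, and Shmaya and Solan
\cite{SS04} obtained $\ep$-equilibria of the non-zero-sum game. For any
number of players, Heller \cite{Heller12} constructed approximate correlated
equilibria. Solan and Solan \cite{SS20} showed that a public random signal
suffices for $\ep$-equilibria in quitting games, where payoffs depend
neither on time nor on chance.

Simon, Solan, and Tomkowicz \cite{SST26} proved that an $\ep$-equilibrium
exists, for any finite number of players, when the payoff process is
integrable and the filtration is conditionally atomless. Their argument
splits according to whether a certain payoff matrix is close to a Q-matrix.
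If it is, they simulate the equilibrium of \cite{SS20} with lotteries drawn
from the filtration. If it is not, they extend the method of \cite{SS04},
which involves approximating trees, limits of discounted equilibria, and a
stochastic Ramsey theorem.

Other recent preprints obtain existence in related models with no public
randomness. Cardozo \cite{Cardozo26} gives a proof, based on Brouwer degree,
that all quitting games have $\ep$-equilibria; he credits the result to Otte
and to Moustakas. Yin \cite{Yin26} treats stochastic games with countably
many public states and bounded Borel payoffs. That class includes bounded
stopping games whose information at each stage is a countable partition, and
the proof takes more than a hundred pages. Neither result is stated for
general filtrations, and we use neither.

In this paper we reprove the theorem of \cite{SST26} on conditionally
atomless filtrations, under the same hypotheses. We look for a small cube in
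$\dR^n$ that contains both the payoff vector of a strategy profile and the
vector of best-reply payoffs against it. Among the cubes that can be achieved
at late stages and whose top corner lies on the boundary of a certain
orthant, we take the smallest. If it is too large, a rare stop by one player
shrinks it, but may push the corner out of the orthant. Backward induction
then either finishes the proof or brings the corner back in, and a lottery
between the two new cubes puts the corner on the boundary again. This
contradicts minimality.

Several ingredients come from earlier work. Drawing lotteries from a
conditionally atomless filtration is the idea of \cite{SST26}, and relies on
Delbaen \cite{Delbaen20}. Building play backwards, with a nearly indifferent
player stopping with small probability, is due to Solan and Vieille
\cite{SV01}. Public lotteries and continuation payoffs on the boundary of an
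orthant are combined in \cite{SS20}. Both \cite{Cardozo26}, following Otte,
and \cite{Yin26} attach a cost to continuation payoffs and argue by descent,
and both keep track of best-reply payoffs alongside actual ones. What we add
is the interpolation step described above, which replaces the Q-matrix
dichotomy, and a way to run the argument separately at each sample point,
which replaces the trees and the Ramsey theorem.

Section~\ref{sec:model} states the theorem and outlines its proof, and
Section~\ref{sec:prelim} collects the tools. We prove the theorem in
Section~\ref{sec:proof}, except for one proposition on long finite horizons,
which is proved in Section~\ref{sec:long}. Section~\ref{sec:discussion}
comments on the scope of the method.

\section{The Model and the Main Result}
\label{sec:model}

Let $\dN=\{0,1,2,\dots\}$. For vectors, inequalities, the maximum $\vee$, and
the positive part are taken coordinatewise. A scalar added to a vector is
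added to each coordinate. Relations between random variables hold almost
surely.

\subsection{Stopping Games}

\begin{definition}[Stopping game]
A \emph{stopping game} consists of a set of players $I=\{1,\dots,n\}$, a
probability space $(\Omega,\calF,\prob)$ with a filtration
$(\calF_t)_{t\in\dN}$, and an adapted $\dR^n$-valued process
$(X_{J,t})_{t\in\dN}$ for each nonempty $J\subseteq I$. The payoff process is
\emph{integrable} if $W:=\sup_{i,J,t}|X^i_{J,t}|$ has finite expectation.
\end{definition}

If $t$ is the first stage at which somebody stops, and $J$ is the set of
players who do so, then player $i$ receives $X^i_{J,t}$. If nobody ever
stops, all players receive $0$. We write $\calF_\infty:=\bigvee_t\calF_t$.

\subsection{Strategies, Payoffs, and Equilibria}

A \emph{strategy} of player $i$ is an adapted $[0,1]$-valued process
$x^i=(x^i_t)_{t\in\dN}$, where $x^i_t$ is her probability of stopping if
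stage $t$ is reached. The players' randomizations are independent of one
another and of $\calF_\infty$. For a profile $x=(x^i)_{i\in I}$, put
\[
S_{t,m}(x):=\prod_{t\le s<m}\ \prod_{i\in I}(1-x^i_s),
\qquad
g_s(x):=\sum_{\varnothing\ne J\subseteq I}X_{J,s}
\prod_{i\in J}x^i_s\prod_{i\notin J}(1-x^i_s),
\]
where an empty product equals $1$. Given $\calF_\infty$, the number
$S_{t,m}(x)$ is the probability that play started at stage $t$ reaches stage
$m$. The expected payoff vector is therefore
\[
\gamma(x):=\E\Bigl[\sum_{s\ge0}S_{0,s}(x)g_s(x)\Bigr].
\]
We write $(\widehat x^i,x^{-i})$ for the profile obtained from $x$ when
player $i$ switches to $\widehat x^i$.

\begin{definition}[$\ep$-equilibrium]
A profile $x$ is an \emph{$\ep$-equilibrium} if no player $i$ has a strategy
$\widehat x^i$ with $\gamma^i(\widehat x^i,x^{-i})>\gamma^i(x)+\ep$.
\end{definition}

\subsection{Conditionally Atomless Filtrations}

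\begin{definition}[Conditional atomlessness; \cite{Delbaen20,SST26}]
\label{def:atomless}
The filtration is \emph{conditionally atomless} if, for all $t\in\dN$ and
$A\in\calF_\infty$, some event $B\subseteq A$ in $\calF_\infty$ satisfies
$0<\prob(B\mid\calF_t)<\prob(A\mid\calF_t)$ on $\{\prob(A\mid\calF_t)>0\}$.
\end{definition}

\subsection{Main Result}

\begin{theorem}[Existence of $\ep$-equilibrium; \cite{SST26}]
\label{thm:main}
If the payoff process of a stopping game is integrable and its filtration is
conditionally atomless, then the game has an $\ep$-equilibrium for each
$\ep>0$.
\end{theorem}

\subsection{Sketch of the Proof of Theorem~\ref{thm:main}}

Fix a small $\delta>0$. Let $y^i$ be the upper limit, as time grows, of what
player $i$ gets by stopping alone.

\paragraph{Recurrent cubes.}
Call the cube $[b-r,b]\subseteq\dR^n$ recurrent at $\omega$ if, at
arbitrarily late stages, some profile has its payoffs and its best-reply
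payoffs almost inside the cube. It suffices to find, at almost every
$\omega$, a recurrent cube of side $\delta$. If $b\ge y$, the players can
wait for a stage at which the cube is available, because a late solitary stop
pays hardly more than $y$. In particular, they can wait for the outcome of a
lottery, so the recurrent cubes with $b\ge y$ form a convex set.

\paragraph{Shrinking a cube.}
Suppose that $b$ is on the boundary of the orthant $\{b\ge y+\delta\}$, say
$b^i=y^i+\delta$. Ask player $i$ to stop first, with a small probability, at
a stage where this pays her about $y^i$. This moves the side of the cube
towards $\delta$ and leaves $b^i$ unchanged.

\paragraph{Returning to the boundary.}
Let $b'$ be the new corner. Solve a long finite game with terminal payoff
$b'-\delta$. If its horizon is hardly ever reached, we get a cube of side
$\delta$. Otherwise there are long stretches with almost no stopping, at the
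start of which the equilibrium payoff must be nearly at least $y$. This gives
a cube with corner $b''\ge y+\delta$ and no larger side. The segment from
$b'$ to $b''$ meets the boundary of the orthant.

\section{Preliminaries}
\label{sec:prelim}

From here on we assume that $|X^i_{J,t}|\le1$ for all $i$, $J$, and $t$.
Section~\ref{sec:bounded} shows that nothing is lost by this.

\subsection{Notations}

The payoff and the best-reply payoff from stage $t$ on are
\[
\gamma_t(x):=\E\Bigl[\sum_{s\ge t}S_{t,s}(x)g_s(x)\Bigm|\calF_t\Bigr],
\qquad
\beta^i_t(x):=\operatorname*{ess\,sup}_{\widehat x^i}\,
\gamma^i_t(\widehat x^i,x^{-i}).
\]
We fix $\calF_t$-measurable versions of $\gamma_t(x)$ and $\beta_t(x)$ with
values in $[-1,1]^n$, and set $\gamma_\infty=\beta_\infty=0$. If the game is
cut at a stopping time $\tau$, with a bounded $\calF_\tau$-measurable
terminal payoff vector $q$, the payoff from stage $t$ becomes
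\begin{equation}
\label{eq:cut}
\gamma_t(x;\tau,q):=
\E\Bigl[\sum_{t\le s<\tau}S_{t,s}(x)g_s(x)+S_{t,\tau}(x)\,q\Bigm|\calF_t\Bigr].
\end{equation}
The payoffs from stopping alone enter through the random vectors $Y_t$ and
$y$ given by
\[
Y^i_t:=\sup_{s\ge t}X^i_{\{i\},s},
\qquad
y^i:=\lim_{t\to\infty}Y^i_t=\limsup_{t\to\infty}X^i_{\{i\},t}.
\]
A sequence of profiles is written $x[0],x[1],\dots$

\subsection{Simple Observations}

\begin{lemma}[Continuation payoffs]
Let $x$ be a profile, $t\in\dN$, and $\tau\ge t$ a stopping time, possibly
infinite.
\begin{itemize}
\item[O1)] If $x'$ agrees with $x$ from stage $t$ on, on an event
$D\in\calF_t$, then $\gamma_t(x')=\gamma_t(x)$ and $\beta_t(x')=\beta_t(x)$
on $D$.
\item[O2)] $\gamma_t(x)=\gamma_t(x;\tau,\gamma_\tau(x))$.
\item[O3)] If under $x$ nobody stops before $\tau$, then
\[
\gamma_t(x)=\E[\gamma_\tau(x)\mid\calF_t],
\qquad
\beta_t(x)\le\E[Y_t\vee\beta_\tau(x)\mid\calF_t].
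\]
\end{itemize}
\end{lemma}

\begin{proof}
For (O1), move $\one_D$ inside the conditional expectation, for the profiles
themselves and for each deviation. For (O2), on the event $\{\tau=m\}$ write
$S_{t,s}=S_{t,m}S_{m,s}$ for $s\ge m$ and condition on $\calF_m$. The equality
in (O3) is a case of (O2). For the inequality, apply (O2) to
$(\widehat x^i,x^{-i})$. Coordinate $i$ of the integrand in \eqref{eq:cut} is
then a weighted average of the numbers $X^i_{\{i\},s}\le Y^i_t$, for
$t\le s<\tau$, and of
$\gamma^i_\tau(\widehat x^i,x^{-i})\le\beta^i_\tau(x)$.
\end{proof}

We use (O1) without comment whenever profiles are pasted together. The next
fact is classical; see \cite{BD62}.

\begin{lemma}[Late conditioning]
\label{lem:levy}
If $(Z_t)_{t\in\dN}$ are uniformly bounded $\calF_\infty$-measurable random
variables, then $\limsup_t\E[Z_t\mid\calF_t]\le\limsup_t Z_t$.
\end{lemma}

\begin{proof}
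For $t\ge m$ we have $\E[Z_t\mid\calF_t]\le\E[\sup_{s\ge m}Z_s\mid\calF_t]$.
By martingale convergence, the right-hand side tends to $\sup_{s\ge m}Z_s$ as
$t\to\infty$. Now let $m\to\infty$.
\end{proof}

When an event $A$ has been fixed, $o(1)$ stands for a uniformly bounded
sequence of $\calF_\infty$-measurable random variables, indexed by $t$, that
tends to $0$ almost surely \emph{on $A$}. No convergence is required outside
$A$. Lemma~\ref{lem:levy}, applied to absolute values, gives
\begin{equation}
\label{eq:o}
\E[o(1)\mid\calF_t]=o(1).
\end{equation}

\subsection{Conditional Atomlessness and Fair Coins}

\begin{lemma}[Almost fair coins]
\label{lem:coin}
If the filtration is conditionally atomless, then there are integers $m_t>t$
and events $C_t\in\calF_{m_t}$ such that $\prob(C_t\mid\calF_t)\to\frac12$.
\end{lemma}

\begin{proof}
For each $t$ there is $B_t\in\calF_\infty$ with
$\prob(B_t\mid\calF_t)=\frac12$. This is a case of
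\cite[Lemma~2]{Delbaen20}, whose argument we recall. The events
$B\in\calF_\infty$ with $\prob(B\mid\calF_t)\le\frac12$ are closed under
increasing countable unions, so one of them, $B_t$, is maximal up to null
sets. Suppose that $D:=\{\prob(B_t\mid\calF_t)\le\frac12-2^{-k}\}$ is not null
for some $k$. Split $D\setminus B_t$ in two as in
Definition~\ref{def:atomless}, and keep, at each $\omega$, the part with the
smaller conditional probability (the first part in case of a tie). After $k$
such splits we have a non-null event $B'\subseteq D\setminus B_t$ with
$\prob(B'\mid\calF_t)\le2^{-k}\one_D$. Then $B_t\cup B'$ contradicts
maximality.

Since $\bigcup_m\calF_m$ is an algebra that generates $\calF_\infty$, there
are $m_t>t$ and $C_t\in\calF_{m_t}$ with $\prob(B_t\triangle C_t)\le2^{-t}$.
The series $\sum_t|\prob(C_t\mid\calF_t)-\frac12|$ has finite expectation, so
its terms tend to $0$.
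\end{proof}

\subsection{Games with a Finite Horizon}

\begin{lemma}[Backward induction]
\label{lem:backward}
Let $\tau$ be a bounded stopping time and $q$ a bounded
$\calF_\tau$-measurable random vector. There is a profile $z$, under which
nobody stops from $\tau$ on, such that $u_t:=\gamma_t(z;\tau,q)$ satisfies
\begin{equation}
\label{eq:nash}
\gamma^i_t(\widehat x^i,z^{-i};\tau,q)\le u^i_t
\qquad\text{for all $t$, $i$, and $\widehat x^i$.}
\end{equation}
Given a profile $x$, let $z\oplus x$ follow $z$ before $\tau$ and $x$ from
$\tau$ on. If $t\le\tau$, then
\begin{equation}
\label{eq:concat}
\begin{aligned}
\beta_t(z\oplus x)&\le u_t+\E\bigl[(\beta_\tau(x)-q)^+\bigm|\calF_t\bigr],\\
\gamma_t(z\oplus x)&=u_t+
\E\bigl[S_{t,\tau}(z)(\gamma_\tau(x)-q)\bigm|\calF_t\bigr].
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
The set of mixed equilibria of an $n$-player game with two actions per player
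is nonempty \cite{Nash51} and compact, and it has a closed graph as a function
of the payoffs. Hence an equilibrium can be chosen as a Borel function of the
payoffs \cite{KRN65}. Work backwards from a bound on $\tau$. On $\{t\ge\tau\}$
put $z_t=0$, so that $u_t=q$. On $\{t<\tau\}$ let $z_t$ be the chosen
equilibrium of the one-stage game that pays $X_{J,t}$ if the set
$J\ne\varnothing$ stops and $\E[u_{t+1}\mid\calF_t]$ if nobody stops. On this
event every profile $x$ satisfies
\[
\gamma_t(x;\tau,q)=g_t(x)+S_{t,t+1}(x)\,\E[\gamma_{t+1}(x;\tau,q)\mid\calF_t],
\]
so \eqref{eq:nash} at $t+1$ implies \eqref{eq:nash} at $t$.

By (O2), the payoff from stage $t$ of a strategy $\widehat x^i$ against
$z\oplus x$ is
\[
\gamma^i_t(\widehat x^i,z^{-i};\tau,q)+
\E\bigl[S_{t,\tau}(\widehat x^i,z^{-i})
\bigl(\gamma^i_\tau(\widehat x^i,x^{-i})-q^i\bigr)\bigm|\calF_t\bigr].
\]
With \eqref{eq:nash}, this gives the first line of \eqref{eq:concat}. Taking
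$\widehat x^i=(z\oplus x)^i$ gives the second.
\end{proof}

The next result says that, along suitable late starting stages and horizons,
either the horizon is almost never reached, or each player gets nearly as much
as she can get by stopping alone. We prove it in Section~\ref{sec:long}.

\begin{proposition}[Long horizons]
\label{prop:long}
Let $q\in\dR^n$. For $T\in\dN$, let $z[T]$ be a profile given by
Lemma~\ref{lem:backward} for $\tau=T$ and $q$, and put
\[
u_{t,T}:=\gamma_t(z[T];T,q),
\qquad
p_{t,T}:=\E[S_{t,T}(z[T])\mid\calF_t].
\]
For almost every $\omega$ there are integers $t_k\le T_k$, with
$t_k\to\infty$, such that the limits $u:=\lim_k u_{t_k,T_k}(\omega)$ and
$p:=\lim_k p_{t_k,T_k}(\omega)$ exist, and $p=0$ or $u\ge y(\omega)$.
\end{proposition}

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

\subsection{Reduction to Bounded Payoffs}
\label{sec:bounded}

Truncating the payoffs at $\pm M$ changes each $\gamma^i(x)$ by at most
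$\E[(W-M)^+]$, which tends to $0$ as $M\to\infty$. After truncating and
rescaling, we may thus assume that the payoffs are bounded by $1$. Fix
$\delta\in(0,1]$. We will construct a $4\delta$-equilibrium.

\subsection{Recurrent Cubes}

A \emph{cube} is a pair $(b,r)\in\dR^n\times[0,\infty)$, which we picture as
the set $[b-r,b]$. It is \emph{rational} if all its $n+1$ coordinates are.
The amount by which a profile $x$ misses the cube at stage $t$ is
\[
e_t(x;b,r):=\max_{i\in I}\,
\max\bigl\{0,\ \beta^i_t(x)-b^i,\ b^i-r-\gamma^i_t(x)\bigr\}.
\]

\begin{definition}[Recurrent cubes]
Let $\calX$ be a nonempty countable set of profiles. The set of cubes that
are \emph{recurrent} for $\calX$ at $\omega$ is
\[
L_\calX(\omega):=\Bigl\{(b,r)\colon
\liminf_{t\to\infty}\,\inf_{x\in\calX}e_t(x;b,r)(\omega)=0\Bigr\}.
\]
\end{definition}

For each cube, $\{(b,r)\in L_\calX\}$ is an event in $\calF_\infty$. At every
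$\omega$ the following hold.
\begin{itemize}
\item[L1)] $L_\calX$ is closed, since $e_t(x;b,r)$ is Lipschitz in $(b,r)$,
uniformly in $t$ and $x$.
\item[L2)] If $(b,r)\in L_\calX$, then $-1\le b\le1+r$.
\item[L3)] If $(b,r)\in L_\calX$, then $L_\calX$ contains every
\emph{larger} cube, that is, every $(b',r')$ with $b'\ge b$ and
$b'-r'\le b-r$. So each cube in $L_\calX$ is a limit of larger rational cubes
in $L_\calX$.
\end{itemize}

\begin{lemma}[A maximal family]
\label{lem:maximal}
There is a countable set of profiles $\calX^*$ such that, for every countable
$\calX$, almost surely $L_\calX\subseteq L_{\calX^*}$.
\end{lemma}

\begin{proof}
The set $L_\calX$ grows with $\calX$. Hence, for a fixed cube, the supremum of
$\prob((b,r)\in L_\calX)$ over countable sets $\calX$ is attained by the union
of a maximizing sequence. Let $\calX^*$ be the union of these maximizers over
all rational cubes. For any countable $\calX$, the sets $L_{\calX\cup\calX^*}$
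and $L_{\calX^*}$ almost surely have the same rational cubes. By (L1) and (L3)
they are then equal.
\end{proof}

Fix an enumeration of $\calX^*$, and define the random closed sets
\[
L:=L_{\calX^*},
\qquad
K:=\{(b,r)\in L\colon b\ge y\}.
\]
By Lemma~\ref{lem:maximal}, we may use any countable set of profiles to show
that a cube lies in $L$. A cube in $L$ is approximately available infinitely
often. A cube in $K$ is approximately available at all late stages:

\begin{lemma}[Waiting]
\label{lem:wait}
For every cube $(b,r)$ there are profiles $(x[t])_{t\in\dN}$ such that, with
$A:=\{(b,r)\in K\}$,
\[
\beta_t(x[t])\le b+o(1),
\qquad
\gamma_t(x[t])\ge b-r-o(1).
\]
\end{lemma}

\begin{proof}
Let $\tau_t$ be the first stage $s\ge t$ at which $e_s(x;b,r)<2^{-t}$ for some
$x\in\calX^*$. Under $x[t]$ nobody stops before $\tau_t$, and from $\tau_t$ on
the players follow the first such $x$. On $A$ every $\tau_t$ is finite and
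$Y_t\to y\le b$. Therefore
\[
Y_t\vee\beta_{\tau_t}(x[t])\le b+o(1),
\qquad
\gamma_{\tau_t}(x[t])\ge b-r-o(1).
\]
Now apply (O3) and \eqref{eq:o}.
\end{proof}

\subsection{Three Operations on Cubes}

Each of the next three lemmas makes an almost sure assertion about all cubes
in $K$. It suffices to prove it for fixed rational cubes, almost surely on the
event $A$ that they lie in $K$ and satisfy the hypotheses. Indeed, there are
only countably many rational cubes. By (L3), any cube in $K$ is a limit of
larger rational cubes, which lie in $K$ and inherit the hypotheses. By (L1) and
(L2), the conclusions pass to the limit along a subsequence.

In each proof, $(x[t])$ is the sequence that Lemma~\ref{lem:wait} gives for
$(b,r)$.

\begin{lemma}[Mixing]
\label{lem:mix}
Almost surely, $K$ is convex.
\end{lemma}

\begin{proof}
Since $K$ is closed, it is enough to treat midpoints. Fix cubes $(b,r)$ and
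$(b',r')$, with sequences $(x[t])$ and $(x'[t])$, and take $m_t$ and $C_t$ from
Lemma~\ref{lem:coin}. Under the profile $w[t]$ nobody stops before stage
$m_t$. From then on the players follow $x[m_t]$ on $C_t$ and $x'[m_t]$ on its
complement. On $A$ we have $y\le b$ and $y\le b'$, so
\begin{align*}
Y_t\vee\beta_{m_t}(w[t])&\le\one_{C_t}b+\one_{C_t^c}b'+o(1),\\
\gamma_{m_t}(w[t])&\ge\one_{C_t}(b-r)+\one_{C_t^c}(b'-r')-o(1).
\end{align*}
By (O3), \eqref{eq:o}, and Lemma~\ref{lem:coin}, we get
$e_t\bigl(w[t];\frac{b+b'}2,\frac{r+r'}2\bigr)\to0$ on $A$. The midpoint is
thus in $L$, and it is in $K$ because $\frac{b+b'}2\ge y$.
\end{proof}

\begin{lemma}[A rare stop]
\label{lem:stop}
Let $\eta:=\delta/3$. Almost surely, for every $(b,r)\in K$ with
$b\ge y+\delta$ and every $i\in I$, there is $(b',r')\in K$ with
\[
b'^i=b^i,
\qquad
r'=(1-\eta)r+\eta(b^i-y^i).
\]
\end{lemma}

\begin{proof}
Under the profile $w[t]$, at stage $t$ player $i$ stops with probability
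$\eta$ and the others continue. From stage $t+1$ on the players follow
$x[t+1]$. By (O2) with $\tau=t+1$, and by \eqref{eq:o},
\begin{align*}
\gamma_t(w[t])&\ge\eta X_{\{i\},t}+(1-\eta)(b-r)-o(1),\\
\beta^i_t(w[t])&\le\max\bigl\{X^i_{\{i\},t},\ b^i\bigr\}+o(1),\\
\beta^j_t(w[t])&\le\max\bigl\{\eta+(1-\eta)X^j_{\{j\},t},\
\eta X^j_{\{i\},t}+(1-\eta)b^j\bigr\}+o(1),\qquad j\ne i.
\end{align*}
In each maximum, the first entry accounts for stopping at stage $t$ and the
second for continuing.

Fix $\omega\in A$ outside a null set. Choose stages $t_k\to\infty$ along which
$X_{\{i\},t}(\omega)$ converges to a vector $v$ with $v^i=y^i$. Put
$b'^i:=b^i$, and $b'^j:=\eta v^j+(1-\eta)b^j$ for $j\ne i$. Since
$(1-\eta)\delta\ge2\eta$,
\[
b'^j\ge-\eta+(1-\eta)(y^j+\delta)\ge\eta+(1-\eta)y^j\ge y^j,
\qquad j\ne i.
\]
Hence $b'\ge y$ and $\limsup_k\beta_{t_k}(w[t_k])\le b'$. Moreover,
$\liminf_k\gamma_{t_k}(w[t_k])\ge\eta v+(1-\eta)(b-r)$. Coordinate $i$ of the
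last vector is $b'^i-r'$, and coordinate $j\ne i$ is
$b'^j-(1-\eta)r\ge b'^j-r'$. So $(b',r')\in K$.
\end{proof}

\begin{lemma}[Returning to the orthant]
\label{lem:return}
Almost surely, for every $(b,r)\in K$ with $r\ge\delta$, there is
$b''\in\dR^n$ for which at least one of the following holds:
\begin{itemize}
\item[i)] $(b'',\delta)\in L$.
\item[ii)] $(b'',r)\in K$ and $b''\ge y+\delta$.
\end{itemize}
\end{lemma}

\begin{proof}
Apply Proposition~\ref{prop:long} with $q:=b-\delta$, and put
$w[T]:=z[T]\oplus x[T]$. By Lemma~\ref{lem:wait},
$\sup_{T\ge t}e_T(x[T];b,r)=o(1)$. So \eqref{eq:concat} and \eqref{eq:o} give,
for all $T\ge t$ and with error terms that do not depend on $T$,
\[
\beta_t(w[T])\le u_{t,T}+\delta+o(1),
\qquad
\gamma_t(w[T])\ge u_{t,T}-(r-\delta)p_{t,T}-o(1).
\]
Fix $\omega\in A$ outside a null set, and pass to the limit along the pairs
$(t_k,T_k)$ of Proposition~\ref{prop:long}. With $b'':=u+\delta$ we obtain
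\[
\bigl(b'',\ \delta+(r-\delta)p\bigr)\in L.
\]
If $p=0$, this is (i). Otherwise $u\ge y$, and (ii) follows from (L3) because
$\delta+(r-\delta)p\le r$.
\end{proof}

\subsection{Construction of the Equilibrium}

\noindent\textbf{Step 1: Almost surely, $L$ contains a cube of side $\delta$.}

The profile $\mathbf 0$, under which nobody ever stops, has
$\gamma_t(\mathbf 0)=0$. By (O3) with $\tau=\infty$ and Lemma~\ref{lem:levy},
$\limsup_t\beta_t(\mathbf 0)\le y^+$. Thus, almost surely,
\begin{equation}
\label{eq:start}
(b,r)\in L\quad\text{whenever $b\ge y^+$ and $b-r\le0$.}
\end{equation}
Fix $\omega$ at which \eqref{eq:start} and the conclusions of
Lemmas~\ref{lem:mix}--\ref{lem:return} hold, and suppose that $L$ has no cube
of side $\delta$. Then $y^i>0$ for some $i$, since otherwise
$(0,\delta)\in L$ by \eqref{eq:start}. Put
\[
h(b):=\min_{i\in I}(b^i-y^i),
\qquad
K_\delta:=\{(b,r)\in K\colon h(b)=\delta,\ r\ge\delta\}.
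\]
By \eqref{eq:start}, $K_\delta$ contains $(y^++\delta,1+\delta)$. By (L1) and
(L2), it contains a cube $(b,r)$ with minimal $r$. By our supposition,
$r>\delta$.

Apply Lemma~\ref{lem:stop} to a player $i$ with $b^i-y^i=\delta$. We get
$(b',r')\in K$ with $h(b')\le\delta$ and
\[
\delta<r'=(1-\eta)r+\eta\delta<r.
\]
Apply Lemma~\ref{lem:return} to $(b',r')$. As alternative (i) is excluded, we
get $(b'',r')\in K$ with $h(b'')\ge\delta$. By continuity, some point $b^*$ on
the segment from $b'$ to $b''$ has $h(b^*)=\delta$. By Lemma~\ref{lem:mix},
$(b^*,r')\in K_\delta$. This contradicts the minimality of $r$.

\bigskip
\noindent\textbf{Step 2: A $4\delta$-equilibrium.}

Let $\sigma$ be the first stage $s$ at which
$\beta_s(x)-\gamma_s(x)\le2\delta$ for some $x\in\calX^*$. By Step~1, $\sigma$
is almost surely finite. Let $w$ be the profile under which nobody stops
before $\sigma$, and the first such $x$ is followed from $\sigma$ on. Choose
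$T$ with $\prob(\sigma>T)\le\delta$, and put $\tau:=\min\{\sigma,T\}$. Then
\[
0\le\beta_\tau(w)-\gamma_\tau(w)\le2\delta+2\cdot\one_{\{\sigma>T\}}.
\]
Take $z$ from Lemma~\ref{lem:backward} for $\tau$ and $q:=\gamma_\tau(w)$, and
let $x^*:=z\oplus w$. By \eqref{eq:concat} with $t=0$, every player $i$ and
strategy $\widehat x^i$ satisfy
\[
\gamma^i(\widehat x^i,x^{*,-i})-\gamma^i(x^*)
\le\E\bigl[\beta^i_0(x^*)-\gamma^i_0(x^*)\bigr]
\le\E\bigl[\beta^i_\tau(w)-\gamma^i_\tau(w)\bigr]\le4\delta.
\]
Since $\delta\in(0,1]$ was arbitrary, Theorem~\ref{thm:main} follows. \qed

\section{Proof of Proposition~\ref{prop:long}}
\label{sec:long}

We choose the starting stages and the horizons so that the probability of
reaching the horizon is asymptotically as large as possible. Put
\[
\bar p_t:=\limsup_{T\to\infty}p_{t,T},
\qquad
p:=\limsup_{t\to\infty}\bar p_t.
\]
Note that $p_{t,T}$ is defined for all $t$ and $T$, and equals $1$ when
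$t\ge T$.

\bigskip
\noindent\textbf{Step 1: What a player can secure by stopping alone.}

Let $\tau^i_t$ be the first stage $s\ge t$ with
$X^i_{\{i\},s}\ge\E[y^i\mid\calF_s]-2^{-t}$. Since
$\E[y^i\mid\calF_s]\to y^i=\limsup_sX^i_{\{i\},s}$, this stopping time is
finite and $X^i_{\{i\},\tau^i_t}\to y^i$. By Lemma~\ref{lem:levy}, applied with
both signs,
\begin{equation}
\label{eq:solo}
\E\bigl[X^i_{\{i\},\tau^i_t}\bigm|\calF_t\bigr]\to y^i.
\end{equation}
Put $\tau_t:=1+\max_i\tau^i_t$ and
$a_{t,T}:=\E[S_{t,\tau_t}(z[T])\mid\calF_t]$.

In the game that starts at $t$ and is cut at $T$, let player $i$ deviate from
$z[T]$ by stopping exactly at $\tau^i_t$. Given $\calF_\infty$, she ends the
game alone, and receives $X^i_{\{i\},\tau^i_t}$, with probability at least
$S_{t,\tau_t}(z[T])\one_{\{\tau_t\le T\}}$. Any other outcome is worse for her
by at most $c:=2+\|q\|_\infty$. So \eqref{eq:nash} gives
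\begin{equation}
\label{eq:secure}
u^i_{t,T}\ge\E\bigl[X^i_{\{i\},\tau^i_t}\bigm|\calF_t\bigr]
-c\bigl(1-a_{t,T}+\prob(\tau_t>T\mid\calF_t)\bigr).
\end{equation}

\bigskip
\noindent\textbf{Step 2: A lower bound on $a_{t,T}$.}

Under $z[T]$ nobody stops from stage $T$ on, so
$S_{t,T}=S_{t,\tau_t}S_{\tau_t,T}$ for this profile, also when $\tau_t>T$.
Conditioning on $\calF_{\tau_t}$ gives
$p_{t,T}=\E[S_{t,\tau_t}(z[T])\,p_{\tau_t,T}\mid\calF_t]$. By the
Cauchy--Schwarz inequality, and since $S_{t,\tau_t}^2\le S_{t,\tau_t}$,
\begin{equation}
\label{eq:cs}
p_{t,T}^2\le a_{t,T}\,d_{t,T},
\qquad\text{where } d_{t,T}:=\E[p_{\tau_t,T}^2\mid\calF_t].
\end{equation}
Put $\bar d_t:=\limsup_Td_{t,T}$. The conditional Fatou lemma gives
$\bar d_t\le\E[\bar p_{\tau_t}^{\,2}\mid\calF_t]$, and so
$\limsup_t\bar d_t\le p^2$ by Lemma~\ref{lem:levy}.

\bigskip
\noindent\textbf{Step 3: Choosing the sequence.}

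Fix $\omega$ outside a null set, and choose $t_k\to\infty$ with
$\bar p_{t_k}\to p$. For each $k\ge1$ choose $T_k\ge t_k$ such that
\[
|p_{t_k,T_k}-\bar p_{t_k}|\le\tfrac1k,
\qquad
d_{t_k,T_k}\le\bar d_{t_k}+\tfrac1k,
\qquad
\prob(\tau_{t_k}>T_k\mid\calF_{t_k})\le\tfrac1k.
\]
This is possible because the first condition holds for infinitely many
horizons, and the other two for all large ones. Pass to a subsequence along
which the bounded sequence $u_{t_k,T_k}$ has a limit $u$. We have
$p_{t_k,T_k}\to p$ and $\limsup_kd_{t_k,T_k}\le p^2$. If $p>0$, then
\eqref{eq:cs} forces $a_{t_k,T_k}\to1$, and \eqref{eq:solo} and
\eqref{eq:secure} give $u\ge y$. \qed

\section{Discussion}
\label{sec:discussion}

The proof needs no separate punishment phase. The top corner of a cube bounds
the payoff from every deviation, including the deviation of never stopping,
and each of the three operations carries such a bound along.

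Conditional atomlessness is used only through Lemma~\ref{lem:coin}. Suppose
that the filtration is arbitrary, but that the players also observe public
signals $\psi_0,\psi_1,\dots$, which are uniform on $[0,1]$ and independent of
one another and of everything else. Then the events
$C_t=\{\psi_{t+1}\le\frac12\}$ satisfy the conclusion of that lemma. So the
argument also gives sunspot $\ep$-equilibria in all stopping games with an
integrable payoff process. In particular it reproves the existence theorem of
\cite{SS20} for quitting games, which is an input to \cite{SST26}.

The method has limits. It does not give the description of the equilibria in
terms of Q-matrices found in \cite{SS20,SST26}. Without lotteries we have no
substitute for Lemma~\ref{lem:mix}, so we do not recover the results for
arbitrary filtrations proved in \cite{SS04} for two players and in
\cite{SST26} for three.

\section*{Use of AI}
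This paper, including its proofs, was written by an AI system.

\end{document}
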